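# Exact polynomial rates and a rate gap for sample average approximation of semialgebraic problems under heavy tailed distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the probability that the sample average approximation (SAA) with $N$ iid samples misses a prescribed accuracy. The feasible set is compact, the integrand is continuous in the decision with an integrable supremum norm, and the feasible set, the integrand and the density are semialgebraic. This allows Pareto and Student data with rational indices, as well as full random recourse. All results hold for almost all accuracy levels. We first prove that the failure probability is either asymptotically equivalent to $cN^{-\lambda}(\log N)^q$, with $\lambda$ rational, or smaller than every power of $N$. Neither convexity nor regular variation is assumed. For convex programs and variational inequalities with rational coefficients, we then show that the second alternative forces a bound $\exp(-N^\theta)$ with $\theta>0$. This gap can disappear in a nonconvex program, or when one coefficient is irrational. Finally, for finite feasible sets we obtain a trichotomy: the rate is polynomial, of the form $\exp(-\Theta(N^\theta\log N))$ with rational $\theta\in(0,1)$, or at least exponential. Every such $\theta$ occurs.

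**Keywords:** SAA, heavy tailed distributions, exact rate, large deviations, semialgebraic sets, stochastic optimization

## 1 Introduction

The expectation in a stochastic program can rarely be evaluated, so in practice it is replaced by an average over $N$ samples. The resulting SAA problem may return a poor decision. The rate at which the probability of this failure tends to zero determines the sample size needed for a given confidence.

For light tailed data the rate is exponential, see [2, 3, 4, 5]. Jiang, Chen and Yang [1] asked what remains under heavy tails. From a moment of order $p\ge2$ and a calmness condition, they obtained the bound $O(N^{-p/2})$ for convex programs, stationary points and two-stage stochastic variational inequalities. Further upper bounds appear in [6, 7, 8], and laws of large numbers for definable integrands in [9]. Yang and Yuan [10] showed that rare samples can make the expected regret of SAA suboptimal for linear objectives. These results do not identify the failure rate of a given problem. That rate depends on which combinations of large samples can move the solution, and not only on moments.

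Exact heavy tailed asymptotics are known for sums of regularly varying terms. A deviation is then caused by one big jump [11, 12] or by a fixed number of them [13, 14]; see [15] for stretched exponential terms. In SAA the terms are random functions produced by an optimization problem, and their regular variation is not given. Moreover, failure may require very large samples that almost cancel, or a number of large samples that grows with $N$. Polynomially many large values are known to drive certain deviations of triangle counts in random graphs [16]. We will see that this happens for a plain sample mean too.

We work with iid samples, a compact feasible set, semialgebraic data and a continuous integrand with integrable supremum norm (Assumption 1). Our contributions, each valid for almost all accuracy levels, are the following.

- The failure probability for optimal values, approximate minimizers and approximate solutions of variational inequalities is either equivalent to $cN^{-\lambda}(\log N)^q$, with $\lambda$ rational, or smaller than every power of $N$. In the first case it is equivalent to a finite sum of integrals of fixed dimension (Theorem 3.4).

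- For convex programs and for variational inequalities with rational coefficients, the second case implies a bound $\exp(-N^\theta)$ (Theorem 4.3). For programs, neither convexity nor rationality can be dropped (Examples 5.3 and 5.5).

- For finite feasible sets the rate is polynomial, of the form $\exp(-\Theta(N^\theta\log N))$ with rational $\theta\in(0,1)$, or at least exponential (Theorem 4.4). Every such $\theta$ occurs with three decisions and one Student variable (Example 5.4).

We use the theorem of Comte, Lion and Rolin [17] on volumes of subanalytic sets. Power-logarithmic asymptotics of a similar origin are familiar in singular learning theory [20]. The breakdown number in Section 4 is modelled on [21]; breakdown was related to the tails of estimators at a fixed sample size in [22]. Lemma 4.2 is in the spirit of the degree principle for symmetric polynomials [23].

Section 2 gives the setting and preliminary lemmas. Section 3 treats polynomial rates, and Section 4 treats faster ones. Section 5 contains applications and examples, and Section 6 concludes.

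Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the supremum norm of a function. We write $d(a,B)$ for the distance from a point to a set, $\mathbb D(A,B)=\sup_{a\in A}d(a,B)$, $\mathbb H$ for the Hausdorff distance and $\mathcal N_{\mathcal X}$ for the normal cone. The relation $a_N\sim b_N$ means $a_N/b_N\to1$, and $a_N\asymp b_N$ means that the ratio eventually lies between two positive constants. A sequence is *superpolynomial* if it is $O(N^{-M})$ for every $M$. Positive constants $c,C$ do not depend on $N$ and may change from line to line.

## 2 Preliminaries from semialgebraic geometry

Let $\mathcal X\subseteq\mathbb R^n$ be nonempty and compact, and let $\xi$ be a random vector with values in $\Xi$. The integrand $F$ on $\mathcal X\times\Xi$ is real valued for optimization problems and $\mathbb R^n$-valued for variational inequalities. Put
$$F_\xi=F(\cdot,\xi),\qquad F_i=F_{\xi^i},\qquad f=\mathbb E[F_\xi],\qquad \hat f_N=\frac1N\sum_{i=1}^NF_i .$$

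A set is *semialgebraic* if it is a finite Boolean combination of sets given by polynomial inequalities. A function, or a family of sets, is semialgebraic if its graph is.

**Assumption 1.** *(i) $\mathcal X$, $\Xi$ and $F$ are semialgebraic; (ii) $\xi$ has a semialgebraic density which is positive on $\Xi$; (iii) every $F_\xi$ is continuous and $\mathbb E\|F_\xi\|<\infty$; (iv) $\xi^1,\xi^2,\dots$ are iid copies of $\xi$.*

Data with finitely many values are included, as step functions of a uniform variable. The mean $f$ need not be semialgebraic.

We freely use the Tarski–Seidenberg theorem, which preserves rationality of coefficients, together with cylindrical decomposition into analytic cells and semialgebraic selection [24]. We also need two facts about globally subanalytic functions, a class that contains the semialgebraic ones. The second is a direct consequence of the preparation theorem of [19].

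**Lemma 2.1** ([17, 18, 19]). *(i) If the members of a semialgebraic family have finite volume, then the volume, as a function of the parameter, is a finite sum of products of globally subanalytic functions and logarithms of positive globally subanalytic functions.*

*(ii) For a globally subanalytic function $h(z,N)$ there is an integer $D$ such that, for each $z$ and all large real $N$, $h(z,N)$ is a convergent series $\sum_{j\ge j_0}a_jN^{-j/D}$.*

**Lemma 2.2.** *Let Assumption 1 hold and let $A_{z,N}\subseteq\Xi^k$ be a semialgebraic family. There is an integer $D$ with the following property. For each $z$, as $N\to\infty$ through the reals, $\mathbb P\{(\xi^1,\dots,\xi^k)\in A_{z,N}\}$ is either eventually zero or equivalent to $cN^{-\lambda}(\log N)^q$, where $c>0$, $\lambda\in D^{-1}\mathbb Z$ and $q\in\{0,\dots,D\}$.*

*Proof.* The probability is the volume under the graph of the joint density, so Lemma 2.1 applies. The logarithm of a positive series of the kind in part (ii) is a multiple of $\log N$ plus another such series. Hence the probability is a polynomial in $\log N$, of bounded degree, whose coefficients are such series. If they do not all vanish, take the leading term. □

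Applied to $\mathbb P\{\|F_\xi\|>N\}$, the lemma shows that integrability implies $\mathbb E\|F_\xi\|^p<\infty$ for some $p>1$. We fix such a $p$ and a rational $\gamma\in(1/p,1)$, and put $\sigma=p\gamma-1>0$. Then
$$N\,\mathbb P\{\|F_\xi\|>N^\gamma\}=O(N^{-\sigma}).\tag{1}$$

Almost surely $F_\xi$ lies in the support of its law in the separable space of continuous functions. After removing a null set from $\Xi$, we may therefore assume that
$$\mathbb P\{\|F_\xi-F_\zeta\|<\eta\}>0\qquad\text{for all }\zeta\in\Xi,\ \eta>0.\tag{2}$$
A semialgebraic subset of $\Xi$ has positive probability exactly when it has interior points. So the reduced set $\Xi$ is semialgebraic, and it has rational coefficients if $\mathcal X$, $\Xi$ and $F$ do.

Next we define the failure events. Fix $r>0$ and a continuous error function $e:\mathcal X\to\mathbb R_+$. Typical choices are $d(\cdot,S^*)$, where $S^*$ is the true solution set, and $f-v^*$, where $v^*=\min f$. For a continuous $g$, let
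$$
\begin{aligned}
\Lambda_1(g)&=\min\{r,\ |\min g-v^*|\},\\
\Lambda_2(g)&=\max_{x\in\mathcal X}\min\{e(x),\ r-g(x)+\min g\},\\
\Lambda_3(g)&=\max_{x\in\mathcal X}\min\{e(x),\ r-d(0,g(x)+\mathcal N_{\mathcal X}(x))\}.
\end{aligned}
$$
For $\Lambda_3$ the set $\mathcal X$ is assumed convex. All three functionals are 2-Lipschitz. They are nonnegative because minimizers, and solutions of variational inequalities on $\mathcal X$, exist. With $\Lambda$ denoting any of them, we study
$$P_N(t)=\mathbb P\{\Lambda(\hat f_N)\ge t\},\qquad 0<t<r.$$

For $\Lambda_1$ this is the probability that the SAA optimal value is wrong by at least $t$. Let $S_N^\delta$ be the set of $\delta$-optimal solutions of the SAA problem. For $\Lambda_2$, with $r=\epsilon+\delta$,
$$P_N(\epsilon)=\mathbb P\{e(x)\ge\epsilon\text{ for some }x\in S_N^\delta\}.\tag{3}$$
For $\Lambda_3$ the same holds with the points of residual at most $\delta$ in place of $S_N^\delta$. A statement valid for each $r$ and all but countably many $t$ is thus valid for almost every $(\epsilon,\delta)$.

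**Lemma 2.3.** *Let Assumption 1 (iii)–(iv) hold and let $\eta>0$. There are $L,c>0$ such that, for all large $N$ and all $T\ge L$,*
$$\mathbb P\Big\{\Big\|\frac1N\sum_{i=1}^NF_i\mathbf 1_{\{\|F_i\|\le T\}}-f\Big\|>\eta\Big\}\le2\exp(-cN/T).$$

*Proof.* Choose $L\ge1$ with $\mathbb E[\|F_\xi\|\mathbf 1_{\{\|F_\xi\|>L\}}]\le\eta/6$. The average truncated at $L$ has its mean within $\eta/6$ of $f$. By the law of large numbers in separable Banach spaces and the bounded differences inequality, it is within $\eta/3$ of that mean, except with probability $\exp(-cN)$.

For $U_i=\|F_i\|\mathbf 1_{\{L<\|F_i\|\le T\}}$ we have $\mathbb E\exp(U_i/T)\le1+2\mathbb E[U_i]/T\le\exp(\eta/(3T))$. Hence $\mathbb P\{\sum_iU_i>N\eta/2\}\le\exp(-N\eta/(6T))$. The three errors add up to $\eta$. □

## 3 Exact polynomial rate of convergence

We first reduce the failure probability to the contribution of boundedly many samples. Then we compute the asymptotics of that contribution.

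### 3.1 Reduction to finitely many large samples

Call a sample *large* if $\|F_i\|>N^\gamma$. For $k\ge0$ define
$$u_k(N,t)=\frac{N^k}{k!}\,\mathbb P\Big\{\xi^1,\dots,\xi^k\text{ are large and }\Lambda\Big(f+\frac1N\sum_{i=1}^kF_i\Big)\ge t\Big\}.$$
By (1), $u_k(N,t)=O(N^{-k\sigma})$. The next estimate follows the usual big jump decomposition, cf. [11, 13].

**Proposition 3.1.** *Suppose that Assumption 1 (iii)–(iv) and (1) hold. For $s<t$ and every integer $K\ge0$,*
$$P_N(t)\le\sum_{k=0}^Ku_k(N,s)+O(N^{-(K+1)\sigma}),\qquad P_N(s)\ge(1-o(1))\sum_{k=0}^Ku_k(N,t).$$

*Proof.* Put $\eta=(t-s)/2$, and let $I$ be the set of indices of large samples. By (1), $\mathbb P\{|I|>K\}=O(N^{-(K+1)\sigma})$. By Lemma 2.3, outside an event of probability $2\exp(-cN^{1-\gamma})$, the function $\hat f_N$ is within $\eta$ of $f+N^{-1}\sum_{i\in I}F_i$. A union bound over $I$ gives the first inequality.

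For the second, fix an index set $J$ of size $k\le K$ and consider two independent events. In the first, the samples in $J$ satisfy the condition defining $u_k(N,t)$. In the second, no other sample is large and $\|N^{-1}\sum_{i\notin J}F_i-f\|\le\eta$. The second event has probability $1-o(1)$, and together they imply $\Lambda(\hat f_N)\ge s$. These intersections are disjoint for different $J$, and $\binom Nk\sim N^k/k!$. □

### 3.2 The exact rate

Lemma 2.2 does not apply directly to $u_k$, since $f$ and $e$ need not be semialgebraic. Polynomial approximation of $f$ and $e$ would give no control of the denominators of the exponents. Instead we approximate all failure events from a single semialgebraic family. For $y=(N,\xi_1,\dots,\xi_k)\in[1,\infty)\times\Xi^k$, write $G_y=N^{-1}\sum_{i\le k}F_{\xi_i}$.

**Lemma 3.2.** *Let Assumption 1 hold. For each $k\ge1$ there is a semialgebraic family $\mathcal U_k$ of subsets of $[1,\infty)\times\Xi^k$ such that, whenever $s<t$, some finite union $U$ of its members satisfies*
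$$\{y:\Lambda(f+G_y)\ge t\}\subseteq U\subseteq\{y:\Lambda(f+G_y)\ge s\}.$$
*One family serves all $r$ in a bounded interval.*

*Proof.* Fix $R\ge r+2\|f\|$. To each continuous $G$ we attach a nonempty compact subset $Z(G)$ of $\mathcal X\times\{\|u\|\le R\}$:

- for $\Lambda_1$, the graph of $\max\{-R,\min\{G,R\}\}$;
- for $\Lambda_2$, the graph of $\min\{G-\min G,R\}$;
- for $\Lambda_3$, the set of $(x,u)$ with $u\in G(x)+\mathcal N_{\mathcal X}(x)$ and $\|u\|\le R$.

Let $m(Z)=\min_{(x,u)\in Z}(f(x)+u)$. With $Z=Z(G)$, the value $\Lambda(f+G)$ equals, respectively,
$$\min\{r,|m(Z)-v^*|\},\quad \max_{(x,u)\in Z}\min\{e(x),r-f(x)-u+m(Z)\},\quad \max_{(x,u)\in Z}\min\{e(x),r-\|f(x)+u\|\}.$$
In the first case, truncating $G$ does not change the truncation of $f+G-v^*$ to $[-r,r]$. In the other two cases, the points affected by the truncation give nonpositive terms, whereas $\Lambda\ge0$; in the second case they also do not affect the minimum.

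All three expressions are uniformly continuous in $Z$ for the Hausdorff distance. The pseudometric $\mathbb H(Z(G_y),Z(G_{y'}))$ is semialgebraic. It is totally bounded, because the nonempty compact subsets of a compact set form a compact space.

Let $\mathcal U_k$ be the family of its open balls. Choose a radius within which $\Lambda(f+G_y)$ changes by at most $t-s$. Cover $\{y:\Lambda(f+G_y)\ge t\}$ by finitely many balls of that radius centred in this set. □

Call a set $\mathcal L$ of functions $N^{-\lambda}(\log N)^q$ a *scale* if it contains $1,N^{-1},N^{-2},\dots$ and, for each $M$, only finitely many members with $\lambda\le M$.

**Lemma 3.3.** *Let $\mathcal L$ be a scale, and let $p_N(t)\in[0,1]$ be nonincreasing in $t$ on an open interval. Suppose that for all $s<t$ and all $M$ there are $a\ge0$ and $\psi\in\mathcal L$ with*
$$p_N(t)\le(1+o(1))a\psi(N)+O(N^{-M}),\qquad p_N(s)\ge(1-o(1))a\psi(N).\tag{4}$$
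*Then, for all but countably many $t$, either $p_N(t)$ is superpolynomial, or $p_N(t)\sim c\phi(N)$ with $c>0$ and $\phi\in\mathcal L$. In the latter case the upper and lower limits of $p_N(t')/\phi(N)$ both tend to $c$ as $t'\to t$.*

*Proof.* For $\phi\in\mathcal L$, let $\overline c_\phi(t)$ and $\underline c_\phi(t)$ be the upper and lower limits of $p_N(t)/\phi(N)$ in $[0,\infty]$. The ratio $a\psi/\phi$ always has a limit. So (4), with $M$ large, gives $\overline c_\phi(t)\le\underline c_\phi(s)$ for $s<t$.

For each $\phi$, discard the discontinuity points of the monotone function $\overline c_\phi$, and the point $\sup\{t:\overline c_\phi(t)=\infty\}$. This removes a countable set. At every remaining $t$, the functions $\overline c_\phi$ and $\underline c_\phi$ are continuous and have a common value $c_\phi(t)$.

If all $c_\phi(t)$ vanish, then $p_N(t)$ is superpolynomial. Otherwise let $\phi$ be the most slowly decaying member of $\mathcal L$ with $c_\phi(t)>0$. Suppose $c_\phi(t)=\infty$. Then $\overline c_\phi(t')=\infty$ for some $t'>t$. Applying (4) to $t<t'$ with $M$ large gives $a>0$ and $\psi/\phi\to\infty$, with $c_\psi(t)\ge a$. This contradicts the choice of $\phi$. □

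**Theorem 3.4** (exact rate). *Let Assumption 1 hold and $\Lambda\in\{\Lambda_1,\Lambda_2,\Lambda_3\}$. For all but countably many $t\in(0,r)$, one of the following holds.*

*(a) There are $c>0$, a rational $\lambda\ge0$ and an integer $q\ge0$ such that, for every integer $K\ge\lambda/\sigma$,*
$$P_N(t)\sim\sum_{k=0}^Ku_k(N,t)\sim cN^{-\lambda}(\log N)^q.$$

*(b) $P_N(t)$ is superpolynomial.*

*Proof.* For $k\ge1$, intersect the members of $\mathcal U_k$ with the semialgebraic set on which all $k$ samples are large. Let $D_k$ be the integer that Lemma 2.2 gives for this family, and put $D_0=1$. Let $\mathcal L$ consist of the functions $N^{-\lambda}(\log N)^q$ such that, for some $k\ge0$,
$$\lambda\in D_k^{-1}\mathbb Z,\qquad \lambda\ge k\sigma,\qquad q\in\{0,\dots,D_k\}.$$
This is a scale.

Given $s<t$, choose $s<s'<t'<t$, and let $U_k$ be the union given by Lemma 3.2 for $s'<t'$. Put
$$w_k(N)=\frac{N^k}{k!}\mathbb P\{(N,\xi^1,\dots,\xi^k)\in U_k\text{ and all }k\text{ samples are large}\},$$
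and $w_0(N)=u_0(N,t')$. Then $u_k(N,t')\le w_k(N)\le u_k(N,s')$.

By Lemma 2.2, $w_k$ is eventually zero or has a power-logarithmic equivalent. The probability of a finite union lies between the maximum and the sum of the probabilities of its members. Together with $w_k=O(N^{-k\sigma})$, this shows that the equivalent is a multiple of a member of $\mathcal L$. The same is then true of $\sum_{k\le K}w_k$.

Proposition 3.1, with $K$ large, now gives (4) for $P_N$, and Lemma 3.3 gives the dichotomy. Finally, Proposition 3.1 places $\sum_{k\le K}u_k(N,t)$ between $P_N(t+\eta)-O(N^{-(K+1)\sigma})$ and $(1+o(1))P_N(t-\eta)$. Letting $\eta\downarrow0$ and using the last assertion of Lemma 3.3 proves the first equivalence in (a). □

**Remark 3.5.** If $t>\Lambda(f)$, every configuration counted in $u_k(N,t)$ contains a sample of norm at least $cN$. Thus $\lambda\ge p-1$, in agreement with the Fuk–Nagaev inequality [11]. For $p>2$ this exceeds the exponent $p/2$ of [1].

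Logarithms arise even with bounded data. Let $\mathcal X=[0,1]$ and $F(x,\xi)=3x+\min\{y\ge0:\xi_1\xi_2y\ge1-x\}$, where the yields $\xi_1,\xi_2$ are independent with density $3u^2$ on $(0,1)$. The variable $1/(\xi_1\xi_2)$ has mean $9/4$ and tail $u^{-3}(1+3\log u)$. By [11], SAA selects $x=1$ instead of $x=0$ with probability equivalent to $\frac{64}{9}N^{-2}\log N$.

## 4 Rates of convergence beyond the polynomial case

In this section we examine case (b) of Theorem 3.4. The relevant quantity is the *breakdown number*
$$b_N(t)=\min\Big\{k\ge0:\ \Lambda\Big(f+\frac1N\sum_{i=1}^kF_{\xi_i}\Big)\ge t\ \text{ for some }\xi_1,\dots,\xi_k\in\Xi\Big\},$$
where $\min\emptyset=\infty$.

**Lemma 4.1.** *Let Assumption 1 hold and $s<t$.*

*(a) There is $c>0$ such that, for large $N$, $P_N(t)\le(k/N)^{ck}$ for every integer $1\le k\le\min\{b_N(s),cN\}$. In particular, $P_N(t)$ is superpolynomial if $b_N(s)\to\infty$.*

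*(b) If $\liminf_N b_N(t)<\infty$, then $P_N(s)\ge N^{-C}$ for large $N$.*

*Proof.* (a) Put $\rho=N/k$, $T=\rho^\gamma$ and $\eta=(t-s)/2$. If $\Lambda(\hat f_N)\ge t$, then the event in Lemma 2.3 occurs or at least $k$ samples have norm above $T$. Using $\binom Nk\le(3\rho)^k$, we get for large $\rho$
$$P_N(t)\le2\exp(-ck\rho^{1-\gamma})+(C\rho^{-\sigma})^k\le\rho^{-\sigma k/2}.$$

(b) Some $k$ equals $b_N(t)$ for infinitely many $N$. If $k=0$, use the law of large numbers. Otherwise take $s<s'<t'<t$ and the set $U$ of Lemma 3.2 for $s'<t'$. By (2), the event $(N,\xi^1,\dots,\xi^k)\in U$ has positive probability for infinitely many $N$. By Lemma 2.2, its probability is at least $N^{-C}$ for all large $N$. Independently, $N^{-1}\sum_{i>k}F_i\to f$ in probability. □

### 4.1 A gap for problems with rational coefficients

We need a version of Carathéodory's theorem in which the multiplicities remain integers.

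**Lemma 4.2.** *Let $(V_z)$ be a semialgebraic family of compact subsets of $\mathbb R^d$. There is an integer $m$ such that, for all $z$ and $k$, every sum of $k$ elements of $V_z$ is also a sum of $k$ elements of $V_z$ taking at most $m$ distinct values.*

*Proof.* Say that the family has type $(\kappa,\ell)$ if
$$V_z=W_z\cup\overline{C_{1,z}}\cup\dots\cup\overline{C_{\ell,z}}$$
with semialgebraic families of the following kind. The sets $W_z$ are compact and have dimension less than $\kappa$. The sets $C_{1,z},\dots,C_{\ell,z}$ are disjoint, and each is empty or a connected analytic manifold of dimension $\kappa$. By cylindrical decomposition, every family has a type.

We use lexicographic induction on the type. If $\kappa=0$, each $V_z$ has at most $\ell$ elements. If $\ell=0$, the family also has a type with smaller $\kappa$. So let $\kappa,\ell\ge1$, and omit $z$ from the notation.

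Consider an index $j$ and a polynomial $\pi$ of degree at most $d+1$ whose restriction to $C_j$ has a critical set of dimension less than $\kappa$. By analyticity, this holds whenever $\pi$ is nonconstant on $C_j$. Let $V^{j,\pi}\subseteq V$ be obtained by replacing $\overline{C_j}$ with the closure of the union of this critical set and $\overline{C_j}\setminus C_j$. With $z$, $j$ and the coefficients of $\pi$ as parameters, these sets form a semialgebraic family of type $(\kappa,\ell-1)$. It therefore suffices to represent each given sum by $k$ elements of one $V^{j,\pi}$.

If $C_1$ is empty, then $V^{1,\pi}=V$. Otherwise some coordinate takes infinitely many values on $C_1$. Its powers of order $0,\dots,d+1$ are linearly independent there, so one of them, $\psi$, is not the restriction of an affine function. Among the representations $v_1+\dots+v_k$ of the given sum in $V$, which form a compact set, choose one that minimizes $\sum_i\psi(v_i)$.

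If some $C_j$ contains no $v_i$, then all $v_i$ lie in $V^{j,\pi}$ for any admissible $\pi$. Otherwise let $E$ be the span of all differences of two points of the same $C_j$. Moving the points of each $C_j$ within $C_j$ changes the sum by an element of $E$. The Fritz John condition gives $(\mu_0,\mu)\in\mathbb R\times E$, not zero, such that for each $j$ every $v_i\in C_j$ is a critical point of the restriction to $C_j$ of
$$\pi(v)=\mu_0\psi(v)+\mu^\top v .$$
If $\mu_0\ne0$, then $\pi$ is nonconstant on $C_1$. If $\mu_0=0$, it is nonconstant on some $C_j$, because $0\ne\mu\in E$. For the corresponding index $j$, all $v_i$ lie in $V^{j,\pi}$. □

**Theorem 4.3** (rate gap). *Suppose that: (i) Assumption 1 holds; (ii) $\mathcal X$, $\Xi$ and $F$ are described by polynomials with rational coefficients; (iii) $\mathcal X$ is convex, and either $\Lambda=\Lambda_2$ and every $F_\xi$ is convex, or $\Lambda=\Lambda_3$. Then, for all but countably many $t\in(0,r)$, either Theorem 3.4 (a) holds, or there is $\theta>0$ such that*
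$$P_N(t)\le\exp(-N^\theta)\quad\text{for all large }N.$$

*Proof.* We claim that
$$s<t\ \text{ and }\ b_N(s)\to\infty\quad\Longrightarrow\quad b_N(t)\ge N^\theta\ \text{ for some }\theta>0\text{ and all large }N.\tag{5}$$
This implies the theorem. Indeed, add to the exceptional set the infimum of the levels at which $P_N$ is superpolynomial. At any other such level $t$ there are $t_0<t_1<t_2<t$ with $P_N(t_0)$ superpolynomial. Lemma 4.1 (b) gives $b_N(t_1)\to\infty$. Then (5) gives $b_N(t_2)\ge N^\theta$, and Lemma 4.1 (a) gives the bound, after decreasing $\theta$ if necessary.

To prove (5), put $\eta=(t-s)/6$. Choose polynomials $\tilde f,\tilde e$ with rational coefficients that are within $\eta$ of $f,e$ on $\mathcal X$.

For $\Lambda_2$, let $V_x\subseteq\mathbb R^{n+1}$ be the set of affine functions $v$ such that $v\le F_\xi-F(x,\xi)$ on $\mathcal X$ for some $\xi\in\Xi$, and put
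$$R(x,v)=\max_{y\in\mathcal X}\{\tilde f(x)-\tilde f(y)-v(y)\}.$$
For $\Lambda_3$, let $V_x=\{F(x,\xi):\xi\in\Xi\}$ and $R(x,v)=d(0,\tilde f(x)+v+\mathcal N_{\mathcal X}(x))$. In both cases $R$ is continuous in $v$.

Choose rationals $\epsilon'\in(s+\eta,t-\eta)$ and $\delta'\in(r-t+3\eta,r-s-2\eta)$. Consider the system
$$x\in\mathcal X,\quad v_1,\dots,v_k\in V_x,\quad \tilde e(x)>\epsilon',\quad R\Big(x,\frac1N\sum_{i=1}^kv_i\Big)<\delta'.\tag{6}$$
If (6) is solvable, then $b_N(s)\le k$ by the definitions.

Conversely, (6) is solvable for $k=b_N(t)<\infty$. To see this, take scenarios attaining $b_N(t)$ and a point $x$ attaining the maximum in $\Lambda$. For $\Lambda_3$, put $v_i=F(x,\xi_i)$. For $\Lambda_2$, each $F_{\xi_i}-F(x,\xi_i)$ is the supremum of its affine minorants, which form a convex set. Since $\mathcal X$ is compact and $f$ is convex, the minimax theorem gives minorants $v_i$ with
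$$f(x)-f(y)-\frac1N\sum_iv_i(y)\le r-t+\eta\qquad\text{for all }y\in\mathcal X.$$
This implies (6).

Apply Lemma 4.2 to the family $\overline{V_x}\cap\{\|v\|\le\rho\}$, with parameters $x$ and $\rho$. The inequalities in (6) are strict, so points of $\overline{V_x}$ can be replaced by nearby points of $V_x$. Hence there is a fixed $m$ such that (6), if solvable, has a solution with at most $m$ distinct $v_i$.

Call $(N,k_1,\dots,k_m)$, with $N>0$ real, *feasible* if (6) holds for some $x$ and $v_1,\dots,v_m\in V_x$ with $\sum_jk_jv_j$ in place of $\sum_iv_i$. By the Tarski–Seidenberg theorem, feasibility is determined by the signs of finitely many polynomials $Q_l(N,k_1,\dots,k_m)$ with integer coefficients.

Fix nonnegative integers $k_1,\dots,k_m$ with sum $k$. Since $b_N(s)\to\infty$, the feasible values of $N$ include only finitely many integers. They form a semialgebraic set, which is therefore bounded. If this set is nonempty, its supremum is a root of a nonzero polynomial $Q_l(\cdot,k_1,\dots,k_m)$, for otherwise all signs would be constant near it. The coefficients of that polynomial are integers of size at most $C(1+k)^C$. Its leading coefficient has modulus at least one, so Cauchy's root bound shows that every feasible $N$ is at most $C(1+k)^C$. The constants do not depend on the $k_j$. Hence $N\le C(1+b_N(t))^C$, which proves (5). □

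### 4.2 A trichotomy for finite feasible sets

For stochastic discrete optimization, the setting of [4], we can determine the intermediate rates. No condition on the coefficients is needed.

**Theorem 4.4** (trichotomy). *Suppose that Assumption 1 holds, $\mathcal X$ is finite and $B\subseteq\mathcal X$. Put $\pi_N(\delta)=\mathbb P\{S_N^\delta\cap B\ne\emptyset\}$. For all but countably many $\delta>0$, exactly one of the following holds.*

*(a) $\pi_N(\delta)\sim cN^{-\lambda}(\log N)^q$, with $c>0$, a rational $\lambda\ge0$ and an integer $q\ge0$.*

*(b) $-\log\pi_N(\delta)\asymp N^\theta\log N$, with a rational $\theta\in(0,1)$.*

*(c) $\pi_N(\delta)\le\exp(-cN)$ for some $c>0$ and all large $N$.*

*Proof.* For an integer $r>\delta$, take $\Lambda_2$ with $e=r\mathbf 1_B$. Then $\pi_N(\delta)=P_N(r-\delta)$. Identify functions on $\mathcal X$ with vectors in $\mathbb R^d$, where $d=|\mathcal X|$. Let $V=\{F_\xi:\xi\in\Xi\}$, and define the convex sets
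$$C_x(\delta)=\{G:(f+G)(x)\le(f+G)(y)+\delta\text{ for all }y\in\mathcal X\}.$$

*Step 1: a relaxation.* Let $\beta(N,\delta)$ be the infimum of $\sum_{j\le m}w_j$ subject to
$$m\le2d+2,\qquad v_j\in V,\qquad w_j\ge\frac1{2d+2},\qquad \frac1N\sum_{j\le m}w_jv_j\in\bigcup_{x\in B}C_x(\delta).\tag{7}$$
The function $\min\{N,1+\beta(N,\delta)\}$ is semialgebraic. By Lemma 2.1 (ii), it has order $N^{\theta(\delta)}$, where $\theta(\delta)$ takes finitely many rational values in $[0,1]$. Since $\theta$ is monotone, it is locally constant outside a finite set.

*Step 2: the upper bound.* We show that $\beta(N,\delta)\le b_N(r-\delta)$. Given $v_1,\dots,v_k\in V$, consider the vectors $(v_i,1)\in\mathbb R^{d+1}$. Choose among them a basis of their span with maximal volume. By Cramér's rule, all the vectors have coordinates in $[-1,1]$ in this basis.

By Carathéodory's theorem, the sum of the nonbasic vectors is a nonnegative combination of at most $d+1$ of them. Expand in the basis those terms whose weights are below $1/(2d+2)$. This changes each basic weight, initially one, by at most $1/2$. The result meets the restrictions on $m$ and $w_j$ in (7), has the same sum, and has total weight $k$.

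Now let $\delta'>\delta$ and $\theta=\theta(\delta')$. Lemma 4.1 (a) gives $\pi_N(\delta)\le\exp(-cN^\theta\log N)$ if $0<\theta<1$, and $\pi_N(\delta)\le\exp(-cN)$ if $\theta=1$.

*Step 3: the lower bound.* Let $\delta'<\delta$ and $\theta=\theta(\delta')<1$. For large real $N$, select semialgebraic solutions $w_j(N),v_j(N)$ of (7) at level $\delta'$, with total weight $O(N^\theta)$. We may take $m$ and $x\in B$ independent of $N$. The Puiseux expansions give distinct $a_1,\dots,a_L>0$, with $L\ge1$, such that
$$v_j(N)=\sum_{l=1}^Lz_{jl}N^{a_l}+O(1),\qquad w_j(N)\sim\omega_jN^{\theta_j},\qquad \omega_j>0,\quad0\le\theta_j\le\theta .$$
The weights cannot simply be rounded, because $\|v_j(N)\|$ may be much larger than $N$. We mix several scales and then correct the rounding errors by adjusting the scales.

Fix distinct $s_1,\dots,s_L>0$ with sum one. For a large constant $M$, put $\nu=N/M$ and $W_{jh}=Mw_j(s_h\nu)$. By convexity,
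$$\frac1N\sum_{j,h}W_{jh}v_j(s_h\nu)=\sum_hs_h\cdot\frac1{s_h\nu}\sum_jw_j(s_h\nu)v_j(s_h\nu)\in C_x(\delta').\tag{8}$$
Let $k_{jh}=\lceil W_{jh}\rceil$. For each $j$ we seek $s_{jh}\in[s_h/2,2s_h]$ with
$$\sum_hk_{jh}s_{jh}^{a_l}=\sum_hW_{jh}s_h^{a_l},\qquad l=1,\dots,L.\tag{9}$$

Divide (9) by $M\omega_j\nu^{\theta_j}$. The coefficients on the right then tend to $s_h^{\theta_j}$ as $N\to\infty$. Those on the left differ from them by factors in $[1,1+(2d+2)/M]$. When both sets of coefficients equal $s_h^{\theta_j}$, the point $s_{jh}=s_h$ solves the system, with Jacobian $(a_ls_h^{\theta_j-1}s_h^{a_l})_{l,h}$. This is a row and column scaling of a generalized Vandermonde matrix, so it is invertible. By the implicit function theorem, (9) is solvable for a large fixed $M$ and all large $N$.

Form a list of $k=O(N^\theta)$ vectors containing $k_{jh}$ copies of $v_j(s_{jh}\nu)$. By (8) and (9), their sum divided by $N$ is within $O(N^{\theta-1})$ of $C_x(\delta')$. By (2) and Lemma 2.2, $\mathbb P\{\|F_\xi-v_j(u)\|<1\}\ge u^{-C}$ for large $u$.

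So, with probability at least $N^{-Ck}$, each of $F_1,\dots,F_k$ is within distance one of the corresponding vector in the list. Independently, $N^{-1}\sum_{i>k}F_i\to f$ in probability. Since $\delta'<\delta$, we conclude that $\pi_N(\delta)\ge\exp(-CN^\theta\log N)$.

*Step 4: conclusion.* Let $\theta$ be constant near $\delta$, and let $r-\delta$ be nonexceptional in Theorem 3.4. If $\theta=0$, Step 3 and that theorem give (a). If $0<\theta<1$, Steps 2 and 3 give (b). If $\theta=1$, Step 2 gives (c). □

## 5 SAA of stochastic optimization

We now apply these results to specific models and test their hypotheses.

### 5.1 Stochastic convex optimization problems

Consider the two-stage linear program with
$$F(x,\xi)=c_0^\top x+\inf\{q(\xi)^\top y:W(\xi)y+T(\xi)x=h(\xi),\ y\ge0\}.$$
Suppose that $\mathcal X$ is a polytope, the data and the density are semialgebraic, $F$ is finite on $\mathcal X\times\Xi$, and $\mathbb E\|F_\xi\|<\infty$. Each $F_\xi$ is convex and polyhedral, hence continuous on $\mathcal X$. Under iid sampling Theorem 3.4 therefore applies, and so does Theorem 4.3 if the coefficients are rational.

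When the mean is strictly convex, the results extend to the exact solution set $S_N=S_N^0$.

**Theorem 5.1.** *Suppose that: (i) Assumption 1 holds; (ii) $\mathcal X$ and all $F_\xi$ are convex; (iii) $f$ is strictly convex. For all but countably many $t>0$, the probability $p_N(t)=\mathbb P\{\mathbb D(S_N,S^*)\ge t\}$ is either equivalent to $cN^{-\lambda}(\log N)^q$, with $c,\lambda,q$ as in Theorem 3.4, or superpolynomial. If $\mathcal X$, $\Xi$ and $F$ have rational coefficients, then in the second case $p_N(t)\le\exp(-N^\theta)$ for some $\theta>0$ and all large $N$.*

*Proof.* Since $p_N(t)=0$ for $t>\operatorname{diam}\mathcal X$, let $0<s<t\le\operatorname{diam}\mathcal X$, and put $\rho=(t-s)/2$. Let $\mu>0$ be the minimum of $f(x)+f(y)-2f((x+y)/2)$ over $\|x-y\|\ge\rho$.

Apply Lemma 2.3 with $\eta=\mu/8$ and $T=L$. The discarded terms are convex. So, except with probability $2\exp(-cN)$, the corresponding minimum for $\hat f_N$ is at least $\mu/2$. On that event $S_N^\delta$ has diameter at most $\rho$ for $\delta<\mu/4$.

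Take $e=d(\cdot,S^*)$, $\epsilon\in(s+\rho,t)$ and $0<\delta<\min\{1,\mu/4\}$. The probability (3) satisfies
$$p_N(t)\le P_N(\epsilon)\le p_N(s)+2\exp(-cN).\tag{10}$$
Choose $(\epsilon,\delta)$ nonexceptional. By the last sentence of Lemma 3.2, the scale in the proof of Theorem 3.4 can be taken the same for all these choices. Thus (10) gives (4), and Lemma 3.3 proves the dichotomy.

With rational coefficients, if $p_N(s)$ is superpolynomial, then (10) and Theorem 4.3 give the stated bound on $p_N(t)$. This covers every superpolynomial level except their infimum. □

If heavy tails enter only through a common factor, the exponent is explicit and there are no intermediate rates.

**Proposition 5.2.** *Suppose that: (i) Assumption 1 holds, $\mathcal X$ is convex and $\Lambda=\Lambda_2$; (ii) $F(x,\xi)=F^0(x,\zeta)+\tau F^1(x,\zeta)$, where $F^0,F^1$ are bounded, and continuous and convex in $x$; (iii) $\tau$ is independent of $\zeta$, and $\mathbb P\{\tau>u\}=u^{-\alpha}$ for $u\ge1$, with rational $\alpha>1$. Let $k(t)$ be the least $k$ such that $\Lambda(f+\sum_{i\le k}w_iG_i)\ge t$ for some $w_i>0$ and some $G_i$ in the support of $F^1(\cdot,\zeta)$. Then, for all but countably many $t\in(0,r)$, one of the following holds.*

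*(a) $k(t)\le n+1$ and $P_N(t)\sim cN^{-k(t)(\alpha-1)}$ with $c>0$.*

*(b) $k(t)=\infty$ and $P_N(t)\le\exp(-cN)$ for large $N$.*

*Proof.* The function $k(\cdot)$ is monotone, so outside a countable set it is constant on an interval $[s,t']$ with $s<t<t'$. Fix $s'\in(s,t)$ and $t''\in(t,t')$. We may assume that $F^1(\cdot,\zeta)$ always lies in its support.

If $k(t)=\infty$, the boundedness of $F^0$ gives $b_N(s')\ge cN$, and Lemma 4.1 (a) applies.

Otherwise take a minimal configuration at level $t'$ and a point $x$ attaining the maximum in $\Lambda$. As in the proof of Theorem 4.3, replace the functions $G_i-G_i(x)$ by affine minorants, with an arbitrarily small loss. Carathéodory's theorem for cones in $\mathbb R^{n+1}$ then gives $k(t)\le n+1$.

Requiring $\tau_i/N$ to be near $w_i$ and $F^1(\cdot,\zeta_i)$ near $G_i$, which is nonzero by minimality, gives $u_{k(t)}(N,t'')\ge cN^{-k(t)(\alpha-1)}$. Conversely, for fixed $k$, small $\eta$ and large $N$, every tuple counted in $u_k(N,s')$ has at least $k(t)$ members with $\tau_i\ge\eta N$. Otherwise, dropping the other members and the $F^0$ terms would contradict the definition of $k(s)$. With (1), this gives $u_k(N,s')=O(N^{-k(t)(\alpha-1)})$. Proposition 3.1 and Theorem 3.4 now give (a). □

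In general, the dimension does not bound the number of samples needed for a failure. The next example shows that this number can depend on arithmetic.

**Example 5.3** (rationality is needed in Theorem 4.3). Let
$$\mathcal X=\{(w,y,z):z\ge0,\ |w|+z\le1,\ 0\le y\le1\},\qquad F=|\tau^3y-\tau^2z|+\varsigma\tau^2w+(1000-\tau)z.$$
Here $\mathbb P\{\tau>u\}=u^{-4}$ for $u\ge1$. Independently, $\varsigma$ equals $1$ or $-\alpha$ with equal probabilities, where $\alpha\in(1,2)$. This is a two-stage linear program with simple recourse. Take $e=f-v^*$, $600<\epsilon<800$ and $0<\delta<1$ in (3).

*For every superpolynomial sequence $\rho_N>0$, there is an $\alpha$ for which $P_N(\epsilon)$ is superpolynomial but exceeds $\rho_N$ infinitely often.*

First let $\alpha$ be irrational. We have $|f-1000z|\le12$, so $|e-1000z|\le24$. Suppose $b_N(\epsilon-1)=k$ for a fixed $k$ and infinitely many $N$. The perturbed objective then has a 2-optimal point with $z\ge1/2$. Compare it with $(\pm1,0,0)$. Writing $T=\max_i\tau_i$, we obtain
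$$\sum_i|\tau_i^3y-\tau_i^2z|+\frac12\Big|\sum_i\varsigma_i\tau_i^2\Big|+N\le\sum_i\tau_i\le kT.$$
The third term shows that $T\to\infty$. The first gives $1-\tau_i/T\le4kT/\tau_i^2$, so every $\tau_i\ge T^{3/4}$ equals $(1+o(1))T$. Dividing the second term by $T^2$ gives $k_1-\alpha k_2\to0$ for nonnegative integers with $1\le k_1+k_2\le k$. This is impossible. Hence $b_N(\epsilon-1)\to\infty$, and $P_N(\epsilon)$ is superpolynomial by Lemma 4.1.

Next let $Q_N(\alpha)\le P_N(\epsilon)$ be the probability that every SAA minimizer has $z>0.9$. By Fatou's lemma it is lower semicontinuous in $\alpha$. For rational $\alpha=k_1/k_2$, prescribe $k_1$ samples with $\varsigma=1$ and $k_2$ samples with $\varsigma=-\alpha$, all with $|\tau-N^2|\le N^{-4}$. This has probability at least $N^{-C}$. With conditional probability tending to one,
$$\hat f_N=\frac{k_1+k_2}{N}\big(|N^6y-N^4z|-N^2z\big)+O(1),$$
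and all minimizers have $z>0.9$. Thus $Q_N(\alpha)>\rho_N$ for large $N$.

For each $j$, the set of $\alpha$ with $Q_N(\alpha)>\rho_N$ for some $N\ge j$ is therefore open and dense. By Baire's theorem, some irrational $\alpha$ belongs to all these sets.

### 5.2 Stochastic nonconvex optimization problems

Theorem 3.4 does not require convexity, and Theorem 4.4 covers problems satisfying Assumption 1 whose first stage is bounded and purely integer. The first example shows that case (b) of Theorem 4.4 occurs with every possible exponent.

**Example 5.4** (every rational $\theta$ occurs). For rational $\theta\in(0,1)$, put $u=(1-\theta)/(2-\theta)$. Let $\xi$ have the Student distribution with three degrees of freedom, let $\mathcal X=\{-1,0,1\}$, and set
$$F(\pm1,\xi)=\pm\xi,\qquad F(0,\xi)=3-h(\xi),\qquad h(a)=a_+^u-a_-^{1/2}.$$
Then $f(\pm1)=0$ and $f(0)>1$. *For every $\delta\in[0,1)$, $-\log\mathbb P\{0\in S_N^\delta\}\asymp N^\theta\log N$.*

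Fix $\delta'\in(\delta,1)$. Suppose that scenarios $a_1,\dots,a_k$ make $0$ a $\delta'$-optimal point of $f+N^{-1}\sum_iF_{a_i}$, and put $A=\sum_i(a_i)_+$. Concavity of $a^u$ and subadditivity of the square root give
$$(1-\delta')N\le\sum_ih(a_i)-\Big|\sum_ia_i\Big|\le k^{1-u}A^u-A^{1/2}+1\le k^{1/\theta}+1.$$
The last step uses $(1-u)/(1-2u)=1/\theta$. Thus $k\ge cN^\theta$, and Lemma 4.1 (a) gives the upper bound on the probability.

For the lower bound, define $A$ by $k^{1-u}A^u=2A^{1/2}$. Take $k$ scenarios equal to $A/k$ and one equal to $-A$. Their sum is zero, while $\sum_ih(a_i)=A^{1/2}\asymp k^{1/\theta}$. This exceeds $(f(0)+1)N$ for some $k\asymp N^\theta$. The first $k+1$ samples lie within distance one of these values with probability at least $N^{-Ck}$, and the resulting errors total $O(k)=o(N)$. The law of large numbers for the other samples completes the proof.

**Example 5.5** (convexity is needed in Theorem 4.3). Let $\mathcal X=[0,1]\cup\{2\}$. Take independent $\tau$ with $\mathbb P\{\tau>u\}=u^{-2}$ for $u\ge1$, a uniform $a\in(0,1)$, and a fair coin. For $x\in[0,1]$, set
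$$
\begin{aligned}
\text{heads:}\quad&F(x,\xi)=-2\tau\min\{1,\tau x\},&&F(2,\xi)=4-\tau,\\
\text{tails:}\quad&F(x,\xi)=\tau(1-|x/a-2|)_+,&&F(2,\xi)=4.
\end{aligned}
$$
The coefficients are rational, $f(2)=3$, and $-2\le f\le1$ on $[0,1]$. With $e=f-v^*$, the event in (3) is therefore $\{2\in S_N^\delta\}$ for an interval of values of $\epsilon$. *For $\delta\in[0,1)$, $-\log\mathbb P\{2\in S_N^\delta\}\asymp(\log N)^2$.*

Suppose that $k$ scenarios make the point $2$ a 1-optimal point of the perturbed objective. Let $S$ be the sum of the $\tau_i$ over heads. Then $\sum_iF(x,\xi_i)\ge N-S$ on $[0,1]$, and $x=0$ gives $S\ge N$. For $x\ge2k/N$, the heads contribute at most $-2(S-N/2)\le-S$. So the intervals $[a_i,3a_i]$ belonging to tails must cover $[2k/N,1]$. This forces $k\ge c\log N$, and Lemma 4.1 (a) gives the upper bound on the probability.

Conversely, prescribe one head with $\tau\in[20N,21N]$. For each $0\le j\le C\log N$, prescribe a tail with $\tau\ge100N$ and $a\in[(4/5)^{j+1},(4/5)^j]$. This has probability at least $\exp(-C(\log N)^2)$. These samples contribute at most $-20+o(1)$ to $\hat f_N(2)$. Their contribution is at least $-10.5$ on $[0,1/(84N)]$ and is positive on the rest of $[0,1]$. By the law of large numbers for the other samples, $2$ is the SAA solution with conditional probability tending to one.

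### 5.3 Two-stage stochastic variational inequalities

As in [1], consider
$$0\in\mathbb E[\Phi_1(x,y(\xi),\xi)]+\mathcal N_{\mathcal X}(x),\qquad 0\in\Phi_2(x,y(\xi),\xi)+\mathcal N_{\mathcal Y(\xi)}(y(\xi)).$$
Let $\mathcal X$ be compact and convex, and let each $\mathcal Y(\xi)$ be nonempty, closed and convex. Suppose that $\Phi_1,\Phi_2$ are continuous in $(x,y)$, and that $\Phi_2(x,\cdot,\xi)$ is strongly monotone with modulus $\kappa(\xi)>0$. The second stage then has a unique solution $\hat y(x,\xi)$ [25, Theorem 2.3.3]. Put $F(x,\xi)=\Phi_1(x,\hat y(x,\xi),\xi)$.

**Corollary 5.6.** *In this setting, suppose that: (i) $\mathcal X,\Xi,\mathcal Y,\Phi_1,\Phi_2$ are semialgebraic; (ii) Assumption 1 (ii) and (iv) hold; (iii) $\mathbb E\|F_\xi\|<\infty$. Then the conclusion of Theorem 3.4 holds for $\Lambda_3$. If the data in (i) have rational coefficients, so does that of Theorem 4.3.*

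*Proof.* By the Tarski–Seidenberg theorem, $\hat y$ and $F$ are semialgebraic, with rational coefficients when the data have them. Strong monotonicity gives
$$\kappa(\xi)\|\hat y(x',\xi)-\hat y(x,\xi)\|\le\|\Phi_2(x',\hat y(x,\xi),\xi)-\Phi_2(x,\hat y(x,\xi),\xi)\|.$$
Hence $F_\xi$ is continuous and Assumption 1 holds. □

No monotonicity of the two-stage problem as a whole is required.

## 6 Conclusions

Under Assumption 1, and for almost all accuracy levels, the failure probability of SAA either has an exact power-logarithmic equivalent or is superpolynomial. For convex programs and variational inequalities with rational coefficients, no rate lies between the polynomial and the stretched exponential ones. For finite feasible sets, the intermediate rates are exactly those of the form $\exp(-\Theta(N^\theta\log N))$ with rational $\theta\in(0,1)$.

We have not determined the best exponent in Theorem 4.3, the leading constant in Theorem 4.4 (b), or the behaviour at the exceptional accuracy levels. Non-iid sampling is also not covered.
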